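# High-Order Smooth Convex Approximation to Lipschitz Convex Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential penalty approximates the maximum eigenvalue of an $n$-by-$n$ symmetric matrix within $\varepsilon\ln n$, and its $j$th derivative is $O(\varepsilon^{1-j})$ in the spectral norm. We show that *every* convex spectral function which is 1-Lipschitz in the spectral norm has an explicit convex approximation with error at most $3\varepsilon\ln(4n)$ and derivative bounds of the same order, for all $j$ at once. With error $O(\varepsilon\ln^3 n)$, the approximation can also be made generalized self-concordant along every line. Such a function can therefore be minimized over an affine space in $O(\rho^{2/3})$ Newton steps, up to logarithmic factors, where $\rho$ is the Lipschitz constant times the distance to a solution, divided by the accuracy. Each step uses one spectral decomposition and one batch of polynomially many subgradients. More generally, for functions that are Lipschitz in one unitarily invariant norm, with derivatives measured in another, we determine the worst-case cost of smoothing of each order $j\ge2$ up to a power of $\ln n$. When both norms are the Schatten $p$-norm, this cost is $n^{\max\{j/p-1,0\}}$.

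**Key words.** Spectral function, smoothing, unitarily invariant norm, generalized self-concordance, Newton's method.

**AMS subject classifications.** 90C25, 49M15, 15A18, 41A29

## 1 Introduction

Write $\mathcal S_n$ for the real symmetric matrices of order $n\ge2$, $\lambda(X)$ for the vector of eigenvalues of $X$, largest first, and $\|X\|$ for the spectral norm. A spectral function has the form $F=f\circ\lambda$, where $f:\mathbb R^n\to\mathbb R$ is invariant under permutations. It is convex exactly when $f$ is. Given a convex spectral function and $A_0,\dots,A_m\in\mathcal S_n$, we are concerned with the problem

$$\min_{y\in\mathbb R^m}F(A(y)),\qquad A(y):=A_0+\mathcal Ay,\quad \mathcal Ay:=\sum_{i=1}^m y_iA_i. \tag{1}$$

Examples of $F$ are the maximum eigenvalue, sums of the largest eigenvalues, and all unitarily invariant norms. With diagonal data, (1) covers every law invariant convex risk measure on $n$ equally likely scenarios.

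For $F=\lambda_1$, Chen, Qi, Qi and Teo [8] replaced $F$ by the exponential penalty $F_\varepsilon(X)=\varepsilon\ln\operatorname{tr}e^{X/\varepsilon}$. They computed its Hessian from the formula of Lewis and Sendov [14] and added a Tikhonov term, with a view to Newton-type methods. They also pointed to the approximation of other nonsmooth spectral functions as a source of smooth ones.

Three estimates explain the quality of this penalty. If $D^jG(X)[H]$ denotes the $j$th derivative of $s\mapsto G(X+sH)$ at zero, they read

$$0\le F_\varepsilon(X)-F(X)\le C\varepsilon\ln n, \tag{2}$$

$$|D^jF_\varepsilon(X)[H]|\le C_j\,\varepsilon^{1-j}\|H\|^j,\qquad j\ge1, \tag{3}$$

$$|D^3F_\varepsilon(X)[H]|\le C\varepsilon^{-1}\|H\|\,D^2F_\varepsilon(X)[H], \tag{4}$$

with constants independent of $n$. The case $j=2$ of (3) is due to Nesterov [16]. Both (3) and (4) follow from Stahl's theorem [20], which identifies the derivatives with cumulants of a bounded random variable. Inequality (4) is the generalized self-concordance of Bach [2].

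The question of this paper is whether these estimates are peculiar to the maximum eigenvalue. Existing general constructions do not answer it. Infimal convolution with a smooth function of a Schatten norm gives (2) and a Lipschitz gradient [10, 11, 16], and optimal smoothings with Lipschitz gradient are studied in [17, 18]. These need not be twice differentiable. Gaussian convolution on $\mathcal S_n$ (see [1]) gives a $C^\infty$ function, but its bounds involve powers of $n$. Higher derivatives were treated for the $\ell_\infty$ norm by Bentkus [3], while Nemirovskii and Semenov [15] found an obstruction to high-order smoothing in Hilbert space. For convex Lipschitz functions that are not spectral, a factor $\sqrt n$ is unavoidable already for $j=3$; see the remark in Section 3.3.

We obtain the following results.

(i) Every convex spectral function that is 1-Lipschitz in the spectral norm has a convex spectral approximation satisfying (2) and (3) (Theorem 3.5). Up to constants, $\lambda_1$ is the hardest function of this class to smooth, at every order. If the error is allowed to be $C\varepsilon\ln^3n$, then (3) holds up to a factor $\ln n$ and (4) holds as well (Theorem 3.4).

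(ii) Let $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$ be unitarily invariant norms, and let $\alpha(k)$ and $\beta(k)$ be their values on an orthogonal projector of rank $k$. Consider convex spectral functions that are 1-Lipschitz for $\|\cdot\|_\alpha$, approximated within $\delta$. For $j\ge2$, the best bound on the $j$th derivative in $\|\cdot\|_\beta$ that is attainable for the whole class is $\Gamma_j\delta^{1-j}$, up to a power of $\ln n$, where

$$\Gamma_j:=\max_{1\le i\le k\le n}\ \frac ik\left(\frac{\alpha(k)}{\beta(i)}\right)^j. \tag{5}$$

A single approximation achieves this for all $j$ and all $\beta$ (Theorem 3.7).

(iii) For $F$ as in (i), problem (1) can be solved to accuracy $\delta$ in $O(\rho^{2/3})$ Newton steps, up to logarithmic factors (Theorem 4.3). Here $\rho=aR/\delta$, where $a$ bounds the norm of $\mathcal A$ and $R$ bounds the Euclidean norm of a solution.

To our knowledge, (i) and (ii) are new for $j\ge3$ even for diagonal matrices. As to (iii), first-order smoothing uses about $\rho$ steps [16], and the parallel method of [6] for general convex functions uses about $m^{1/3}\rho^{2/3}$ rounds. Carmon et al. [7] obtained the rate $\rho^{2/3}$ for particular objectives such as $\ell_\infty$ regression, and we use their acceleration scheme.

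The construction rests on one observation. At a sorted vector, $f$ has a sorted subgradient, and a sorted vector is almost orthogonal to a rapidly oscillating one. After a suitable extension of $f$ from the sorted vectors, we can therefore add very large oscillating noise to the eigenvalues while changing the function value very little.

Several ingredients come from elsewhere. Expressing $f$ through sums of largest entries is the idea behind Kusuoka's representation [13], and we smooth these sums by the classical Fermi–Dirac entropy. Isotonic regression is used for differentiable sorting in [5]. Exponentially tailed noise in a Haar basis comes from differential privacy [21]. Kesselheim, Molinaro and Singla [12] used exponential noise to stabilize the gradients of symmetric norms of vectors, allowing a multiplicative error.

Section 2 estimates the derivatives of smoothed eigenvalue sums. Section 3 constructs the approximation and proves (i) and (ii). Section 4 treats Newton's method, Section 5 gives an application to random matrices, and Section 6 lists some open questions.

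**Notation:** We put $L:=\log_2(2n)$. The letters $C,c$ denote positive absolute constants that may change from line to line, and subscripts show what else they depend on. The singular values of $H$, largest first, form the vector $\sigma(H)$. Powers of vectors are taken entrywise. For nonnegative vectors, $b\prec_w b'$ means that for each $k$ the sum of the $k$ largest entries of $b$ is at most that of $b'$. A unitarily invariant norm is a symmetric gauge function of $\sigma$; see [4]. We write $\Lambda_k:=\lambda_1+\dots+\lambda_k$. Divided differences of a function $g$ are $g[x,y]$ and $g[x,y,z]$, and mixed directional derivatives are $D^rG[v_1,\dots,v_r]$.

## 2 The formulae

Let $\phi(x):=\ln(1+e^x)$. Then $\phi''$ is the logistic probability density, and

$$|\phi'''|\le\phi'',\qquad |\phi^{(l+2)}|\le C_l\,\phi'',\qquad \phi''(x+u)\le e^{|u|}\phi''(x). \tag{6}$$

With $\operatorname{ent}(p):=-p\ln p-(1-p)\ln(1-p)$, define for $\kappa\in[0,n]$

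$$S_\kappa(X):=\max\Big\{p^T\lambda(X)+\sum_i\operatorname{ent}(p_i):\ p\in[0,1]^n,\ \sum_ip_i=\kappa\Big\}.$$

This is continuous in $\kappa$, with $S_0=0$ and $S_n=\operatorname{tr}$. For integers $k$, concavity of the entropy gives

$$0\le S_k-\Lambda_k\le n\operatorname{ent}(k/n)\le\min\{k,n-k\}\ln(en). \tag{7}$$

For $0<\kappa<n$, Lagrange duality gives

$$S_\kappa(X)=\min_{t\in\mathbb R}\ \{\kappa t+\operatorname{tr}\phi(X-tI)\}. \tag{8}$$

The minimizer $t_\kappa(X)$ is the unique root of $\operatorname{tr}\phi'(X-tI)=\kappa$. Hence $S_\kappa$ is a convex spectral function of class $C^\infty$, and $\partial_\kappa S_\kappa=t_\kappa$.

We first show that these functions satisfy (4).

**Proposition 2.1** *For $0<\kappa<n$ and $X,H\in\mathcal S_n$,*

$$|D^3S_\kappa(X)[H]|\le6\|H\|\,D^2S_\kappa(X)[H].$$

**Proof.** We may assume $X=\operatorname{Diag}[x]$. For a smooth function $g$, the Daleckii–Krein formulae give

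$$D^2\operatorname{tr}g(X)[H]=\sum_{a,b}g'[x_a,x_b]H_{ab}^2,\qquad D^3\operatorname{tr}g(X)[H]=2\sum_{a,b,c}g'[x_a,x_b,x_c]H_{ab}H_{bc}H_{ca}. \tag{9}$$

Consider first $E(X):=\operatorname{tr}e^X$. Let $u(\tau)$ be the Frobenius norm of $e^{\tau X}He^{(1/2-\tau)X}$. The integral formula for divided differences turns (9) into

$$D^2E(X)[H]=2\int_0^{1/2}u^2,\qquad D^3E(X)[H]=2\int\operatorname{tr}\big(e^{\tau_1X}He^{\tau_2X}He^{\tau_3X}H\big)\,d\tau_1d\tau_2,$$

where the last integral runs over $\tau\ge0$ with $\tau_1+\tau_2+\tau_3=1$. By cyclic symmetry, it is three times the integral over the part where $\tau_3$ is largest. There $\tau_1,\tau_2\le1/2$. Splitting $\tau_3=(\frac12-\tau_2)+(\frac12-\tau_1)$ and using the Cauchy–Schwarz inequality bounds the trace by $\|H\|u(\tau_1)u(\tau_2)$. Thus

$$|D^3E(X)[H]|\le6\|H\|\Big(\int_0^{1/2}u\Big)^2\le\tfrac32\|H\|\,D^2E(X)[H]. \tag{10}$$

Next let $T(X):=\operatorname{tr}\phi(X)$ and $w(x):=1+e^x$, so that $\phi'=1-1/w$. For a positive function $g$, the Leibniz rule gives

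$$(1/g)[x,y,z]=\frac{g[x,y]\,g[y,z]-g(y)\,g[x,y,z]}{g(x)g(y)g(z)}.$$

Applying this to $g=w$ and to $g=\exp$, we find

$$\phi'[x,y,z]=\frac{\exp[x,y,z]}{w(x)w(y)w(z)}-\frac{\exp[-x,-y,-z]}{w(-x)w(-y)w(-z)}.$$

Direct calculation also gives

$$\phi'[x,y]=\frac{\exp[x,y]}{w(x)w(y)}=\frac{\exp[-x,-y]}{w(-x)w(-y)}.$$

Put $H_\pm:=w(\pm X)^{-1/2}Hw(\pm X)^{-1/2}$. By (9),

$$D^2T(X)[H]=D^2E(\pm X)[H_\pm],\qquad D^3T(X)[H]=D^3E(X)[H_+]-D^3E(-X)[H_-].$$

Since $\|H_\pm\|\le\|H\|$, inequality (10) yields $|D^3T(X)[H]|\le3\|H\|D^2T(X)[H]$.

Finally let $t(s):=t_\kappa(X+sH)$. Implicit differentiation shows that $t'(0)$ is a weighted mean of the entries $H_{ii}$, so $\|H-t'(0)I\|\le2\|H\|$. Replacing the minimizer $t(s)$ in (8) by $t(0)+st'(0)$ changes the value by $O(s^4)$. Hence

$$D^jS_\kappa(X)[H]=D^jT(X-t(0)I)[H-t'(0)I],\qquad j=2,3,$$

and the result follows. □

For derivatives of all orders, we need to know that only eigenvalues near $t_\kappa$ matter. The device in the next proof, which leaves one factor of a product undifferentiated, is used for trace estimates in [19].

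**Lemma 2.2** *Let $X=\operatorname{Diag}[x]$, $H\in\mathcal S_n$ and $N(s,t):=\operatorname{tr}\phi'(X+sH-tI)$. For each $r\ge1$ there is a nonnegative vector $b^{(r)}\prec_w\sigma(H)^r$ such that, for all $l\ge0$ and $t\in\mathbb R$,*

$$|\partial_s^r\partial_t^lN(0,t)|\le C_{r,l}\sum_i\phi''(x_i-t)\,b_i^{(r)}.$$

**Proof.** Put $X_s:=X+sH$ and $g:=\phi^{(l+2)}(\cdot-t)$. Then $\partial_s\partial_t^lN=(-1)^l\operatorname{tr}(g(X_s)H)$.

Fix a smooth $\vartheta$ supported in $[-1,1]$ whose integer translates sum to one. Fix also a smooth $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. For $k\in\mathbb Z$, set $u_k:=g\,\vartheta(\cdot-k)/\phi''(k-t)$ and $\chi_k:=\chi(\cdot-k)$. Then

$$\operatorname{tr}(g(X_s)H)=\sum_k\phi''(k-t)\operatorname{tr}\big(u_k(X_s)\chi_k(X_s)^{r-1}H\big), \tag{11}$$

and the sum is finite for $s$ near zero.

Each $u\in\{u_k,\chi_k\}$ is supported in $[k-2,k+2]$. By (6), its derivatives of any fixed order are bounded uniformly in $k$ and $t$. Therefore $u(x)=\int\hat u(\theta)e^{\mathrm i\theta x}d\theta$ with $|\hat u(\theta)|\le C_{r,l}(1+|\theta|)^{-r-1}$. For $0\le d\le r-1$, Duhamel's formula gives

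$$\partial_s^du(X_s)\big|_{s=0}=d!\int\hat u(\theta)(\mathrm i\theta)^d\int e^{\mathrm i\theta\tau_0X}He^{\mathrm i\theta\tau_1X}\cdots He^{\mathrm i\theta\tau_dX}\,d\tau\,d\theta, \tag{12}$$

where $\tau$ runs over the standard simplex.

Differentiate the $k$th trace in (11) $r-1$ times. In each term of the Leibniz expansion, at least one of the $r$ factors $u(X_s)$ is not differentiated. Moving it to the front, we write the term as $\operatorname{tr}(u(X)B)$. By (12), $B$ is an integral of words

$$W=e^{\mathrm i\theta_0X}He^{\mathrm i\theta_1X}\cdots He^{\mathrm i\theta_rX}$$

with exactly $r$ letters $H$, against a complex measure on $\mathbb R^{r+1}$.

Replacing each weight $\hat u(\theta)(\mathrm i\theta)^d$ by $(1+|\theta|)^{-2}$ gives a finite positive measure that depends only on the term. Add these measures over the terms and normalize. We obtain a probability measure $\nu$, depending only on $r$, such that

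$$|B_{ii}|\le C_{r,l}\,b_i^{(r)},\qquad b_i^{(r)}:=\int|W_{ii}|\,d\nu.$$

The derivative of the $k$th trace is thus at most $C_{r,l}\sum_{i:|x_i-k|\le2}b_i^{(r)}$ in absolute value. Summing over $k$ and using (6) proves the estimate.

The inequalities of Ky Fan and Horn [4] give $(|W_{ii}|)_i\prec_w\sigma(W)\prec_w\sigma(H)^r$. This relation is preserved by averaging, so $b^{(r)}\prec_w\sigma(H)^r$. □

**Proposition 2.3** *For $j\ge1$, integers $0\le k'<k\le n$ and $X,H\in\mathcal S_n$,*

$$\sum_{i=k'+1}^k\big|D^j(S_i-S_{i-1})(X)[H]\big|\le C_j\sum_{i=1}^{k-k'}\sigma_i(H)^j.$$

**Proof.** Assume $X=\operatorname{Diag}[x]$, and let $b:=\sum_{r=1}^j(b^{(r)})^{j/r}$. Increasing convex functions preserve weak majorization, so $b\prec_wj\,\sigma(H)^j$. For $0<\kappa<n$ put

$$\pi_i(\kappa):=\frac{\phi''(x_i-t_\kappa)}{\sum_a\phi''(x_a-t_\kappa)},\qquad M:=\Big(\sum_i\pi_i(\kappa)b_i\Big)^{1/j}.$$

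Jensen's inequality gives $\sum_i\pi_ib_i^{(r)}\le M^r$ for $1\le r\le j$. By Lemma 2.2, and by (6) when $r=0$, we have at the point $(0,t_\kappa)$

$$|\partial_s^r\partial_t^lN|\le C_jM^r|\partial_tN|,\qquad 1\le r+l\le j.$$

Let $t(s):=t_\kappa(X+sH)$, and differentiate the identity $N(s,t(s))=\kappa$ a total of $d\le j$ times. This expresses $\partial_tN\cdot t^{(d)}$ as a linear combination of terms

$$\partial_s^r\partial_t^lN\cdot t^{(d_1)}\cdots t^{(d_l)},\qquad r+d_1+\dots+d_l=d,\quad 1\le d_a<d.$$

Induction gives $|t^{(d)}(0)|\le C_jM^d$. In particular,

$$|D^jt_\kappa(X)[H]|\le C_j\sum_i\pi_i(\kappa)b_i. \tag{13}$$

The right side is at most $C_j\|H\|^j$, uniformly in $X$ and $\kappa$. We may therefore differentiate $S_i-S_{i-1}=\int_{i-1}^it_\kappa\,d\kappa$ under the integral sign.

Since $\pi_i(\kappa)=\partial_\kappa\phi'(x_i-t_\kappa)$, the numbers $\int_{k'}^k\pi_i\,d\kappa$ lie in $[0,1]$ and sum to $k-k'$. The integral of (13) over $[k',k]$ is thus at most $C_j$ times the sum of the $k-k'$ largest entries of $b$. □

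## 3 Smooth convex approximations

In this section $F=f\circ\lambda$ is convex and 1-Lipschitz for a unitarily invariant norm $\|\cdot\|_\alpha$. We put $\omega(k):=k/\alpha(k)$ and $\omega(0):=0$. Both $\alpha$ and $\omega$ are nondecreasing; for $\omega$, average the coordinate projectors of rank $k$ below one of rank $k+1$. In particular, $k'\le2k$ implies $\alpha(k')\le2\alpha(k)$.

### 3.1 Basic calculation

Let $\mathcal K:=\{x\in\mathbb R^n:x_1\ge\dots\ge x_n\}$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$, that is, isotonic regression. With $f^*$ the convex conjugate of $f$, define

$$\Phi:=f\circ\Pi,\qquad Q:=\mathcal K\cap\operatorname{dom}f^*.$$

Clearly $F=\Phi\circ\lambda$.

**Lemma 3.1** *The function $\Phi$ is convex, and*

$$\Phi(v)=\max_{q\in Q}\ \{q^Tv-f^*(q)\}. \tag{14}$$

*A maximizer $q(v)\in\partial\Phi(v)$ is obtained by averaging any subgradient of $f$ at $\Pi v$ over each group of equal entries of $\Pi v$.*

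**Proof.** Let $x:=\Pi v$. For $q\in\mathcal K$ we have $q^T(v-x)\le0$, so the right side of (14) is at most $f(x)$.

By symmetry of $f$, each $g\in\partial f(x)$ satisfies $(g_i-g_k)(x_i-x_k)\ge0$, and permutations fixing $x$ preserve $\partial f(x)$. The averaged vector $q$ therefore lies in $\partial f(x)\cap\mathcal K$. Since $x\pm sq\in\mathcal K$ for small $s$, we have $q^T(v-x)=0$. Hence $q^Tv-f^*(q)=f(x)$. □

We now partition the indices according to their distance from the two ends. Let $a$ be the largest integer with $2(2^a-1)\le n$. Starting from each end of $\{1,\dots,n\}$, cut off intervals of lengths $1,2,\dots,2^{a-1}$. Fewer than $2^{a+1}$ indices remain. Split them into intervals whose lengths are distinct powers of two.

This gives at most $3L$ intervals $J$. With $d_k:=\min\{k,n+1-k\}$ and $K_J:=\min_{k\in J}d_k$, we have

$$|J|\le K_J,\qquad K_J\le d_k<2K_J\quad(k\in J). \tag{15}$$

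We use two norms on $\mathbb R^n$:

$$\|v\|_\sharp:=\max_{1\le k\le n}\frac1{\omega(k)}\max\Big\{\Big|\sum_{i\le k}v_i\Big|,\ \Big|\sum_{i>n-k}v_i\Big|\Big\},\qquad \|v\|_\flat:=\max_J\frac1{\omega(K_J)}\sum_{k\in J}|v_k|.$$

The first allows cancellation and will measure errors. The second will measure derivatives.

**Lemma 3.2** *For $q\in Q$ and $v\in\mathbb R^n$,*

$$|q^Tv|\le3L\|v\|_\flat,\qquad |q^Tv|\le\gamma\|v\|_\sharp,$$

*where $\gamma=2L$ in general and $\gamma=1$ if $\|\cdot\|_\alpha$ is the spectral norm.*

**Proof.** By the Lipschitz condition, any $k$ of the numbers $|q_i|$ have sum at most $\alpha(k)$. Since $q$ is sorted, $|q_k|\le1/\omega(d_k)\le1/\omega(K_J)$ for $k\in J$. This proves the first bound.

For the positive part $q^+$, with $q^+_{n+1}:=0$, summation by parts gives

$$|v^Tq^+|\le\|v\|_\sharp\sum_k(q_k^+-q_{k+1}^+)\omega(k)=\|v\|_\sharp\sum_kq_k^+\big(\omega(k)-\omega(k-1)\big)\le\|v\|_\sharp\sum_k\frac{q_k^+}{\alpha(k)}.$$

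The last sum is at most $\sum_k1/k\le L$. The negative part is treated in the same way from the other end. For the spectral norm, $\alpha\equiv1$ and the two sums add up to $\|q\|_1\le1$. □

Next we replace $\lambda$ by a smooth map $z$. Put $\tilde S_0:=0$ and, for $k\in J$,

$$\tilde S_k(X):=\frac{S_k(\alpha(K_J)X)}{\alpha(K_J)},\qquad z_k:=\tilde S_k-\tilde S_{k-1}.$$

Note that $\tilde S_n=\operatorname{tr}$. We also set

$$[H]_j:=\max_{1\le k\le n}\alpha(k)\Big(\frac1k\sum_{i\le k}\sigma_i(H)^j\Big)^{1/j}.$$

This quantity is nondecreasing in $j$ and at most $\alpha(n)\|H\|$.

**Lemma 3.3** *For $X,H\in\mathcal S_n$ and $j\ge1$,*

$$\|z(X)-\lambda(X)\|_\sharp\le2L,\qquad \|D^jz(X)[H]\|_\flat\le C_j[H]_j^j.$$

**Proof.** For $1\le k<n$, (7) and (15) give

$$0\le\tilde S_k-\Lambda_k\le2L\,\omega(\min\{k,n-k\}).$$

Together with $\tilde S_n=\Lambda_n$, this proves the first bound. For the second, it suffices to show that

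$$\sum_{k\in J}|D^jz_k(X)[H]|\le C_j\,\alpha(K_J)^{j-1}\sum_{i\le K_J}\sigma_i(H)^j. \tag{16}$$

Proposition 2.3, applied to $\alpha(K_J)X$ and $\alpha(K_J)H$, handles the case $J=\{1\}$. For any other $J$, it handles all indices of $J$ except the first.

Let $k>1$ be the first index of $J$, and let $J'$ contain $k-1$. Then $K_{J'}\le d_k+1\le2K_J$, so $\alpha(K_{J'})\le2\alpha(K_J)$. If $d_k=k$, we bound the derivatives of $\tilde S_k$ and $\tilde S_{k-1}$ separately. Otherwise we bound those of $\operatorname{tr}-\tilde S_k$ and $\operatorname{tr}-\tilde S_{k-1}$. In either case, each function is a rescaled sum of at most $d_k<2K_J$ consecutive increments $S_i-S_{i-1}$. Proposition 2.3 gives (16). □

### 3.2 Error and derivative bounds

On each interval $J$ take the Haar system. It consists of the indicator of $J$ and, for each dyadic subinterval of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Together these vectors $h$ form an orthogonal basis of $\mathbb R^n$.

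Write $|h|$ for the size of the support of $h$, and put $\omega_h:=\omega(K_J)$ if $h$ belongs to $J$. With independent random variables $\eta_h$ of density $\phi''$, let

$$\zeta:=3L^2\sum_h\eta_h\frac{\omega_h}{|h|}\,h. \tag{17}$$

Our approximation is

$$F_\varepsilon(X):=\mathbb E\,f\big(\Pi(\varepsilon z(X/\varepsilon)+\varepsilon\zeta)\big). \tag{18}$$

**Theorem 3.4** *Let $F$ be a convex spectral function that is 1-Lipschitz for a unitarily invariant norm $\|\cdot\|_\alpha$, and let $\varepsilon>0$. Then $F_\varepsilon$ is a convex spectral function of class $C^\infty$, and the following hold for all $X,H\in\mathcal S_n$:*

*(a) $0\le F_\varepsilon(X)-F(X)\le C\varepsilon L^4$. If $\|\cdot\|_\alpha$ is the spectral norm, $L^4$ may be replaced by $L^3$.*

*(b) $|D^jF_\varepsilon(X)[H]|\le C_jL\,\varepsilon^{1-j}[H]_j^j$ for every $j\ge1$.*

*(c) $|D^3F_\varepsilon(X)[H]|\le C\varepsilon^{-1}\alpha(n)\|H\|\,D^2F_\varepsilon(X)[H]$.*

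**Proof.** Replacing $f$ by $f(\varepsilon\,\cdot)/\varepsilon$, we may take $\varepsilon=1$. Then $F_1=\Psi\circ z$ with $\Psi(v):=\mathbb E\,\Phi(v+\zeta)$. The density $p$ of $\zeta$ is a Schwartz function, so $\Psi$ is convex and $C^\infty$. Hence $F_1$ is a spectral function of class $C^\infty$.

(a) For $q\in Q$ we have

$$q^T(z-\lambda)=\sum_{k<n}(q_k-q_{k+1})(\tilde S_k-\Lambda_k)\ge0.$$

Jensen's inequality and (14) then give $F_1\ge\Phi\circ z\ge F$. By Lemmas 3.2 and 3.3,

$$F_1-F\le\gamma\big(2L+\mathbb E\|\zeta\|_\sharp\big).$$

The sum of the first $k$ entries of $\zeta$, divided by $\omega(k)$, equals $3L^2\sum_ha_h\eta_h$, where

$$a_h=\frac{\omega_h}{\omega(k)}\cdot\frac{h_1+\dots+h_k}{|h|}.$$

If $a_h\ne0$, the interval $J$ of $h$ meets $\{1,\dots,k\}$. Then $K_J\le k$, and so $|a_h|\le1$. Moreover, such an $h$ is either an indicator or has $k$ in its support. Thus at most $4L$ coefficients are nonzero. The same holds for the last $k$ entries.

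Since $\mathbb Ee^{a\eta_h/2}\le\mathbb Ee^{\eta_h/2}=\pi/2$ for $|a|\le1$, we obtain

$$\mathbb E\exp\big(\|\zeta\|_\sharp/(6L^2)\big)\le4n(\pi/2)^{4L}.$$

Hence $\mathbb E\|\zeta\|_\sharp\le CL^3$, which proves (a).

(b) The density $p(v)$ is proportional to $\prod_h\phi''(c_h(v))$, where $c_h(v):=h^Tv/(3L^2\omega_h)$. Each index lies in the support of at most $L$ basis vectors, and there are at most $3L$ intervals. Therefore $\sum_h|c_h(v)|\le\|v\|_\flat$. By (6),

$$|Dp[v]|\le\|v\|_\flat\,p,\qquad |D^rp[v_1,\dots,v_r]|\le C_r\,p\prod_{a=1}^r\|v_a\|_\flat. \tag{19}$$

Lemma 3.1 gives $\nabla\Psi(v)=\int q(u)p(u-v)\,du$. Placing all further derivatives on $p$ and using Lemma 3.2, we get

$$|D^r\Psi[v_1,\dots,v_r]|\le C_rL\prod_{a=1}^r\|v_a\|_\flat.$$

By the chain rule, $D^jF_1[H]$ is a sum of terms $D^r\Psi[D^{j_1}z[H],\dots,D^{j_r}z[H]]$ with $j_1+\dots+j_r=j$. The number of terms depends only on $j$. Lemma 3.3 and the inequality $[H]_{j_a}\le[H]_j$ prove (b).

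(c) By (19), if $u\ge0$ has at most polynomial growth, then

$$|D(u*p)[v]|\le\|v\|_\flat\,(u*p).$$

We apply this twice. First take $u=q_k-q_{k+1}$. This shows that $\mu_k:=\partial_k\Psi-\partial_{k+1}\Psi$ satisfies

$$\mu_k\ge0,\qquad |D\mu_k[v]|\le\|v\|_\flat\,\mu_k. \tag{20}$$

Next take $u=s^{-2}(\Phi(\cdot+sv)+\Phi(\cdot-sv)-2\Phi)$ and let $s\to0$. This gives

$$|D^3\Psi[v]|\le\|v\|_\flat\,D^2\Psi[v]. \tag{21}$$

Let $v:=Dz(X)[H]$. Using the chain rule, summation by parts and the linearity of $\tilde S_n$, we find

$$D^2F_1[H]=D^2\Psi[v]+\sum_{k<n}\mu_k\,D^2\tilde S_k[H], \tag{22}$$

$$D^3F_1[H]=D^3\Psi[v]+3\sum_{k<n}D\mu_k[v]\,D^2\tilde S_k[H]+\sum_{k<n}\mu_k\,D^3\tilde S_k[H].$$

All terms of (22) are nonnegative, so $F_1$ is convex. By (20), (21) and Proposition 2.1,

$$|D^3F_1[H]|\le\big(3\|v\|_\flat+6\alpha(n)\|H\|\big)D^2F_1[H].$$

Finally, $\|v\|_\flat\le C\alpha(n)\|H\|$ by Lemma 3.3. □

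For the spectral norm, a Gaussian perturbation gives the error bound (2) with no extra logarithm. We do not claim (c) for this version.

**Theorem 3.5** *Let $F$ be a convex spectral function that is 1-Lipschitz in the spectral norm. Define $F_\varepsilon$ by (18), with $\zeta$ now having independent centered Gaussian entries of variance $\ell d_k$, where $\ell:=\sum_k1/d_k$. Then $F_\varepsilon$ is a convex spectral function of class $C^\infty$, and*

$$0\le F_\varepsilon-F\le3\varepsilon\ln(4n),\qquad |D^jF_\varepsilon(X)[H]|\le C_j\,\varepsilon^{1-j}\|H\|^j\quad(j\ge1).$$

**Proof.** Take $\varepsilon=1$. Convexity and the inequality $F_1\ge F$ follow as before. The rest of the proof uses only that $\Phi$ is 1-Lipschitz for $\|\cdot\|_\sharp$, where now $\omega(k)=k$ and $\|\cdot\|_\sharp\le\|\cdot\|_\infty$.

Since $z_k=S_k-S_{k-1}$, (7) gives $\|z-\lambda\|_\sharp\le\ln(en)$. The mean of the first or last $k$ entries of $\zeta$ is Gaussian with variance at most $\ell\le2\ln(en)$. Hence

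$$\mathbb E\|\zeta\|_\sharp\le\sqrt{2\ell\ln(4n)}\le2\ln(4n),$$

which proves the error bound.

Let $p$ be the density of $\zeta$, and put $|v|^2:=\sum_kv_k^2/(\ell d_k)\le\|v\|_\infty^2$. After scaling and rotation, an $r$th derivative of $p$ involves only $r$ standard Gaussian coordinates. Thus

$$\int|D^rp[v_1,\dots,v_r]|\le C_r\prod_a|v_a|.$$

As in Theorem 3.4(b), it follows that $|D^r\Psi[v_1,\dots,v_r]|\le C_r\prod_a\|v_a\|_\infty$. Proposition 2.3 with $k'=k-1$ gives $\|D^jz[H]\|_\infty\le C_j\|H\|^j$. The chain rule completes the proof. □

### 3.3 Optimality

For $j\ge2$, define $\operatorname{cost}_j(\alpha,\beta)$ as the infimum of the numbers $M$ with the following property. For every $\delta>0$ and every convex spectral function $F$ that is 1-Lipschitz for $\|\cdot\|_\alpha$, there is a convex $C^j$ function $G$ on $\mathcal S_n$ with

$$|G-F|\le\delta,\qquad |D^jG(X)[H]|\le M\delta^{1-j}\|H\|_\beta^j\quad\forall\,X,H\in\mathcal S_n. \tag{23}$$

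The lower bound comes from Lindeberg's replacement argument.

**Lemma 3.6** *Let $a,\delta>0$, and let $g\in C^j(\mathbb R^N)$ satisfy $|g(u)-a\|u\|_1|\le\delta$ and $|\partial_r^jg(u)|\le B$ for all $u$ and all $r=1,\dots,N$. Then $B\delta^{j-1}\ge c_j(aN)^j/N$.*

**Proof.** The function $|x|$ is not a polynomial on $[-1,1]$. So some signed measure on this interval annihilates all polynomials of degree less than $j$ but not $|x|$. Normalizing its positive and negative parts gives random variables $\xi,\xi'$ in $[-1,1]$ with equal moments up to order $j-1$ and with $e_j:=\mathbb E|\xi|-\mathbb E|\xi'|>0$.

Evaluate $g$ at $N$ independent copies of $w\xi$, and replace them one at a time by copies of $w\xi'$. Taylor's formula gives

$$aNwe_j\le2\delta+2NBw^j/j!.$$

Now take $w=3\delta/(aNe_j)$. □

**Theorem 3.7** *Let $j\ge2$, and let $\Gamma_j$ be given by (5).*

*(a) For all unitarily invariant norms $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$,*

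$$c_j\Gamma_j\le\operatorname{cost}_j(\alpha,\beta)\le C_j\Gamma_jL^{4j-2}.$$

*If both are the Schatten $p$-norm, then $\Gamma_j=n^{\max\{j/p-1,0\}}$.*

*(b) If both are the spectral norm, then*

$$c_jL^{j-1}\le\operatorname{cost}_j(\alpha,\beta)\le C_jL^{j-1},$$

*and the lower bound is already forced by $F=\lambda_1$.*

**Proof.** (a) Since $\sigma_i(H)\le\|H\|_\beta/\beta(i)$, we have

$$[H]_j^j\le\|H\|_\beta^j\max_k\sum_{i\le k}\frac1i\cdot\frac ik\Big(\frac{\alpha(k)}{\beta(i)}\Big)^j\le L\,\Gamma_j\|H\|_\beta^j.$$

The upper bound follows from Theorem 3.4 with $\varepsilon=\delta/(CL^4)$.

For the lower bound, fix $i\le k$ and take

$$F(X):=\frac{\alpha(k)}k\sum_{r\le k}\sigma_r(X).$$

This is a norm, and averaging the $k$ largest singular values shows that $F\le\|\cdot\|_\alpha$. Let $N:=\lfloor k/i\rfloor$, and let $P_1,\dots,P_N$ be mutually orthogonal projectors of rank $i$. Then $F(\sum_ru_rP_r)=a\|u\|_1$ with $a=\alpha(k)i/k$.

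If $G$ satisfies (23), Lemma 3.6 applies to $g(u):=G(\sum_ru_rP_r)$ with $B=M\delta^{1-j}\beta(i)^j$. Since $aN\ge\alpha(k)/2$ and $N\le k/i$, we obtain $M\ge c_j(i/k)(\alpha(k)/\beta(i))^j$. The value for Schatten norms follows from $\alpha(k)=\beta(k)=k^{1/p}$.

(b) The upper bound is Theorem 3.5. Lower bounds of this kind for the maximum are known (see [3] and, for $j=2$, [18]); we include a short proof.

Let $G$ satisfy (23) for $F=\lambda_1$. Since $G$ is convex and within $\delta$ of a 1-Lipschitz function, it is 1-Lipschitz. The Landau–Kolmogorov inequality, applied to its first derivative along lines, gives

$$D^2G[H]\le B\|H\|^2,\qquad B:=C_jM^{1/(j-1)}/\delta.$$

Let $N:=\lfloor\log_2n\rfloor$. Choose diagonal sign matrices $H_1,\dots,H_N$ so that each pattern of $N$ signs occurs in some diagonal position. Then $\lambda_1(w\sum_r\pm H_r)=wN$ for all signs and all $w>0$. Averaging $G$ over the signs, one at a time, gives

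$$wN\le2\delta+NBw^2/2.$$

With $w=1/B$ we get $B\delta\ge N/4$, and hence $M\ge c_jL^{j-1}$. □

**Remark.** The spectral structure cannot be dropped. Let $n$ be a power of two, and let $H_1,\dots,H_n$ be the diagonal matrices formed from the rows of a Hadamard matrix. The convex function

$$F(X):=n^{-3/2}\sum_r|\operatorname{tr}(H_rX)|$$

is 1-Lipschitz in the spectral norm, by the Cauchy–Schwarz inequality. It satisfies $F(\sum_ru_rH_r)=n^{-1/2}\|u\|_1$. By Lemma 3.6, (23) in the spectral norm forces $M\ge c_jn^{j/2-1}$.

## 4 A regularized Newton method

We return to (1). Assume that $F$ is a convex spectral function, 1-Lipschitz in the spectral norm, that $\|\mathcal Ad\|\le a\|d\|_2$ for all $d\in\mathbb R^m$, and that (1) has a solution $y^*$ with $\|y^*\|_2\le R$. Let $0<\delta\le aR$ and $\rho:=aR/\delta$.

Take $F_\varepsilon$ from Theorem 3.4 with $\varepsilon:=c\delta/L^3$, so that its error is at most $\delta/4$. As in [8], we add a Tikhonov term:

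$$\hat\theta(y):=F_\varepsilon(A(y))+\frac{\delta}{4R^2}\|y\|_2^2.$$

By Theorem 3.4(c), there is a radius $r=c\varepsilon/a\le R$ such that

$$|D^3\hat\theta(y)[d]|\le D^2\hat\theta(y)[d]\qquad\text{for all }y\text{ and all }\|d\|_2\le2r. \tag{24}$$

We use the following result of Carmon et al. [7, Thm. 6].

**Proposition 4.1** *Let $g:\mathbb R^m\to\mathbb R$ be strictly convex with $M$-Lipschitz gradient. Suppose that it has a minimizer of norm at most $R'$ and that $g(0)-\min g\le\delta_0$, and let $0<r\le R'$. Suppose that a subroutine, given any Euclidean ball of radius $r$, returns a point of that ball within distance $cr/(1+MR'r/\delta')$ of the minimizer of $g$ over the ball. Then an accelerated scheme finds a point with $g\le\min g+\delta'$ using*

$$O\big((R'/r)^{2/3}\ln(2+\delta_0/\delta')\ln(2+MR'^2/\delta')\big)$$

*calls to the subroutine and to the gradient of $g$.*

Inequality (24) concerns one line at a time. It does not compare the full Hessians at nearby points, so we evaluate a new Hessian at each step.

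**Algorithm 4.2** *(A regularized Newton method)*

*(S.1) Start the scheme of Proposition 4.1 with $g=\hat\theta$, $R'=2R$ and $\delta'=\delta/2$.*

*(S.2) When it asks for the minimizer over a ball $\mathcal B$, let $y$ be the point of $\mathcal B$ nearest the origin. Repeat the Newton step $y:=y+d$ a total of $\lceil C\ln(\rho L)\rceil$ times, where $d$ solves*

$$\min\ \{\nabla\hat\theta(y)^Td+d^T\nabla^2\hat\theta(y)d:\ y+d\in\mathcal B\}. \tag{25}$$

*(S.3) Return $y$ to the scheme, and continue until the scheme stops.*

We count a spectral decomposition, a scalar equation for $t_k$ and a trust-region problem (25) as exact operations.

**Theorem 4.3** *Under the assumptions of this section, Algorithm 4.2 finds $y$ with $F(A(y))\le F(A(y^*))+\delta$ in*

$$O\big(\rho^{2/3}L^2\ln^3(\rho L)\big)$$

*Newton steps. For $0<\tau\le1/2$, the same conclusion holds with probability at least $1-\tau$ when the derivatives are estimated by sampling. Each step then uses one spectral decomposition and $(m\rho L)^{O(1)}\ln(1/\tau)$ subgradients of $f$, which can be requested in one batch.*

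**Proof.** We have $\min\hat\theta\le F(A(y^*))+\delta/2$. Hence the minimizer of $\hat\theta$ has norm at most $2R$, and it suffices to minimize $\hat\theta$ within $\delta/2$. We may take $\delta_0=2aR$ and, by Theorem 3.4(b), $M=CLa^2/\varepsilon$. Since $R/r=O(\rho L^3)$, Proposition 4.1 makes $O(\rho^{2/3}L^2\ln^2(\rho L))$ calls.

Consider one call. Let $y,y+d\in\mathcal B$ and $V:=\nabla^2\hat\theta(y)$. By (24), the second derivative of $s\mapsto\hat\theta(y+sd)$ lies between $e^{-s}d^TVd$ and $e^sd^TVd$ for $s\in[0,1]$. Integrating twice gives

$$\tfrac13d^TVd\le\hat\theta(y+d)-\hat\theta(y)-\nabla\hat\theta(y)^Td\le d^TVd. \tag{26}$$

Let $y+d^*$ minimize $\hat\theta$ over $\mathcal B$, and put $\Delta:=\hat\theta(y)-\hat\theta(y+d^*)$. By the left inequality, the objective of (25) at $d^*/3$ is at most $-\Delta/3$. By the right inequality, a Newton step reduces the gap to at most $2\Delta/3$.

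The function $F_\varepsilon\circ A$ is $a$-Lipschitz, being convex and uniformly close to $F\circ A$. The starting point minimizes the Tikhonov term on $\mathcal B$. So the initial gap is at most $2ar$. By strong convexity, a gap of $\delta(\rho L)^{-C}$ gives the distance required in Proposition 4.1. Thus $O(\ln(\rho L))$ steps per call suffice.

It remains to treat sampling. In the scaling of the proof of Theorem 3.4,

$$D\Psi(v)[v_1]=\mathbb E\,q(v+\zeta)^Tv_1,\qquad D^2\Psi(v)[v_1,v_2]=-\mathbb E\big(q(v+\zeta)^Tv_1\cdot D\ln p(\zeta)[v_2]\big).$$

By Lemma 3.1, a sample needs one isotonic regression and one subgradient of $f$. The first two derivatives of $z$ come from one spectral decomposition, by (8) and (9). By Lemmas 3.2 and 3.3 and by (19), the random parts of the entries of $r\nabla\hat\theta$ and $r^2\nabla^2\hat\theta$ are bounded by $C\delta$.

Hoeffding's inequality and a union bound show that, with the stated batch size and probability, every model (25) is accurate within $\delta(\rho L)^{-C}$ on its ball, for any prescribed $C$. An error $e$ in the model changes the recursion for the gap to $\Delta\mapsto2\Delta/3+2e$, so the subroutine keeps its guarantee.

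The outer scheme also uses the gradient at each accepted point, to update its auxiliary sequence. With the same accuracy, the sampled gradient perturbs each such update by at most $R(\rho L)^{-C}$, because the step weights are bounded by $(\rho L)^{O(1)}R^2/\delta$ until the target accuracy is reached. These perturbations add up to $O(R)$ over the run. They act as a constant-factor increase of the initial distance $R'$ and leave the bound unchanged. □

## 5 A probabilistic application

The third derivative bound also compares random matrices whose coefficients have the same first two moments. For the maximum entry of a random vector, couplings with logarithmic dependence on the dimension were obtained by Chernozhukov, Chetverikov and Kato [9]. Here one coupling serves all the functions of Theorem 3.5.

**Theorem 5.1** *Let $\xi$ and $\xi'$ be random vectors in $\mathbb R^m$, each with independent entries. Assume that $\xi_i$ and $\xi_i'$ have the same mean and variance, and finite third moments. Then the eigenvalue vectors $x=\lambda(A(\xi))$ and $x'=\lambda(A(\xi'))$ can be realized on one probability space so that*

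$$\mathbb E\sup_f|f(x)-f(x')|\le C\Big(L^2\sum_{i=1}^m\|A_i\|^3\big(\mathbb E|\xi_i|^3+\mathbb E|\xi_i'|^3\big)\Big)^{1/3},$$

*where the supremum is over all symmetric convex $f$ that are 1-Lipschitz for $\|\cdot\|_\infty$.*

**Proof.** Denote the sum on the right by $B$, which we may assume positive, and take $\omega(k)=k$. Let $\Phi$ be any function that is 1-Lipschitz for $\|\cdot\|_\sharp$. The proof of Theorem 3.5 provides a smooth $G$ with

$$|G-\Phi\circ\lambda|\le C\varepsilon L,\qquad |D^3G[H]|\le C\varepsilon^{-2}\|H\|^3.$$

Replacing $\xi_i$ by $\xi_i'$ one index at a time gives

$$|\mathbb E\Phi(x)-\mathbb E\Phi(x')|\le C\varepsilon L+CB\varepsilon^{-2}.$$

Choose $\varepsilon=(B/L)^{1/3}$. Kantorovich–Rubinstein duality then gives a coupling with $\mathbb E\|x-x'\|_\sharp\le C(L^2B)^{1/3}$. Since $x,x'\in\mathcal K$, Lemmas 3.1 and 3.2 give $|f(x)-f(x')|\le\|x-x'\|_\sharp$ for every admissible $f$. □

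For example, if $\|A_i\|\le m^{-1/2}$, random signs can be replaced by Gaussian coefficients with error $O(L^{2/3}m^{-1/6})$, simultaneously in every unitarily invariant norm that takes the value one at $I$.

## 6 Conclusions and future research

We have shown that the error and derivative bounds of the exponential penalty are available for every convex spectral function that is Lipschitz in the spectral norm. Generalized self-concordance along lines is also available, with additional logarithmic factors. It leads to a Newton method whose step count depends on the dimensions only through $\ln n$ and the parameter $\rho$. For arbitrary unitarily invariant norms, formula (5) gives the worst-case cost of smoothing of each order, up to a power of $\ln n$.

Three questions remain. We do not know the least power of $\ln n$ in the error for which (3) and (4) can hold together. Theorem 3.7 concerns the worst function in a class, and a particular function may be cheaper to smooth. Finally, the expectation in (18) is evaluated by sampling, and a deterministic construction of comparable quality would be useful for numerical work.

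## References

[1] J. Abernethy, C. Lee and A. Tewari, *Spectral smoothing via random matrix perturbations*, arXiv:1507.03032, 2015.

[2] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010), pp. 384–414.

[3] V. Bentkus, *Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$*, Lithuanian Math. J., 30 (1990), pp. 223–230.

[4] R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York, 1997.

[5] M. Blondel, O. Teboul, Q. Berthet and J. Djolonga, *Fast differentiable sorting and ranking*, in Proc. International Conference on Machine Learning, 2020.

[6] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems, 2019.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems, 2020; arXiv:2003.08078.

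[8] X. Chen, H. Qi, L. Qi and K.-L. Teo, *Smooth convex approximation to the maximum eigenvalue function*, J. Global Optim., 30 (2004), pp. 253–270.

[9] V. Chernozhukov, D. Chetverikov and K. Kato, *Gaussian approximation of suprema of empirical processes*, Ann. Statist., 42 (2014), pp. 1564–1597.

[10] A. Juditsky and A. Nemirovski, *Large deviations of vector-valued martingales in 2-smooth normed spaces*, arXiv:0809.0813, 2008.

[11] S.M. Kakade, S. Shalev-Shwartz and A. Tewari, *Regularization techniques for learning with matrices*, J. Mach. Learn. Res., 13 (2012), pp. 1865–1890.

[12] T. Kesselheim, M. Molinaro and S. Singla, *Online and bandit algorithms beyond $\ell_p$ norms*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2023.

[13] S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ., 3 (2001), pp. 83–95.

[14] A.S. Lewis and H.S. Sendov, *Twice differentiable spectral functions*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 368–386.

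[15] A.S. Nemirovskii and S.M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR-Sb., 21 (1973), pp. 255–277.

[16] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Programming, 110 (2007), pp. 245–259.

[17] T. Samakhoana and B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681, 2025.

[18] T. Samakhoana and B. Grimmer, *An elementary proof of the near optimality of LogSumExp smoothing*, arXiv:2512.10825, 2025.

[19] A. Skripka, *Asymptotic expansions for trace functionals*, J. Funct. Anal., 266 (2014), pp. 2845–2866.

[20] H.R. Stahl, *Proof of the BMV conjecture*, Acta Math., 211 (2013), pp. 255–290.

[21] X. Xiao, G. Wang and J. Gehrke, *Differential privacy via wavelet transforms*, IEEE Trans. Knowl. Data Eng., 23 (2011), pp. 1200–1214.
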